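# The Oracle Complexity of Equilibria in Nonconvex Minimax Games with Coupled Linear Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** KKT points of nonconvex-concave minimax problems with coupled linear constraints can be computed at rates whose exponents do not depend on the dimension. These points describe a leader and a follower. We determine the oracle complexity of the simultaneous-move game, in which the constraints bind both players. Fix compact convex strategy sets and any system of shared linear equalities and inequalities. Suppose that the feasible set is not a Cartesian product and that the feasible strategies of the minimizing player have dimension $d\ge3$. For smooth nonconvex-strongly concave payoffs whose condition number exceeds a threshold depending on the constraints, finding a first-order $\varepsilon$-variational equilibrium takes $\Theta(\varepsilon^{-(d-1)})$ oracle calls, with or without randomization. The same holds for first-order generalized Nash equilibria when the feasible set is a polytope whose points can be joined by unilateral moves. For nonconvex-concave payoffs, both results hold up to one logarithm. The constants depend on the constraints. In particular, one shared constraint with a scalar maximizing player already gives the exponent of an arbitrary $d$-dimensional Brouwer problem.

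## 1. Introduction

Adversarial learning, robust optimization and resource allocation lead to the problem
$$\min_{x\in\mathcal X}\max_{y\in\mathcal Y}f(x,y),$$
where $\mathcal X\subset\mathbb R^n$ and $\mathcal Y\subset\mathbb R^m$ are compact and convex, and $f$ is smooth and concave in $y$. Even without convexity in $x$, a first-order $\varepsilon$-equilibrium can be found with $\tilde{\mathcal O}(\varepsilon^{-5/2})$ gradients, and with $\tilde{\mathcal O}(\varepsilon^{-2})$ gradients under strong concavity [17].

When the players draw on common resources, they must also stay in a set
$$C=\{(x,y)\in\mathcal X\times\mathcal Y:\ Ax+By\le c\}.\tag{1}$$
We assume that $C\ne\emptyset$ and regard an equality as two inequalities. For equality constraints, Zhang, Xu and Dai [26] gave the single-loop method PDAPG. It reaches an $\varepsilon$-KKT point in $\mathcal O(\varepsilon^{-2})$ iterations in the strongly concave case and in $\mathcal O(\varepsilon^{-4})$ iterations in the concave case. Away from the boundaries of $\mathcal X$ and $\mathcal Y$, their system reads
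$$\nabla_xf=A^\top\lambda,\qquad\nabla_yf=B^\top\lambda,\qquad Ax+By=c.\tag{2}$$
It describes a leader who moves freely and a follower who must restore feasibility.

The applications in [26] are also described as equilibria, in which no agent gains by a feasible unilateral change. This is a generalized Nash equilibrium. Its standard refinement is the variational equilibrium [9, 22], in which both players pay the same price for the constraints:
$$\nabla_xf=-A^\top\lambda,\qquad\nabla_yf=B^\top\lambda,\qquad Ax+By=c.\tag{3}$$
The two systems differ by one sign, and they coincide when there is no coupling.

Equilibria are known to be hard to compute on a specially designed set that ties every coordinate of $y$ to a coordinate of $x$ [2, 8]. This leaves open whether the guarantees for (2) extend to (3) when there are few constraints, when the maximizing player has few variables, or when the constraints have a favorable structure. We show that none of these restrictions improves the exponent, and we determine that exponent.

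### 1.1. Motivating Applications

Our results apply to the following feasible sets. The lower bounds concern general smooth payoffs on these sets, not the particular payoff of any application.

**Shared capacities.** In network attack models [25, 26], a user and an adversary share the capacities $p_1,\dots,p_d>0$ of $d$ links. The capacity constraints alone give the set $\{x,y\ge0:\ x+y\le p\}$.

**Linked decisions and weights.** The distributionally robust model of [26] ties a decision $x$ to scenario weights $y$ by equalities $Ax+By=c$.

**One contested resource.** A minimal example is
$$C=\{(x,y)\in[0,1]^d\times[0,1]:\ x_1+y\le1\}.\tag{4}$$

### 1.2. Contributions

Call $C$ *coupled* if it is not a Cartesian product, and let $d$ be the dimension of its projection onto the $x$-space. For a fixed feasible set, the complexity as $\varepsilon\to0$ is as follows.

| Feasible set and solution concept | Strongly concave | Concave |
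|---|---|---|
| Product, either equilibrium [17] | $\tilde{\mathcal O}(\varepsilon^{-2})$ | $\tilde{\mathcal O}(\varepsilon^{-5/2})$ |
| Equalities, KKT system (2) [26] | $\mathcal O(\varepsilon^{-2})$ | $\mathcal O(\varepsilon^{-4})$ |
| Every coupled set (1), variational equilibrium | $\Theta(\varepsilon^{-(d-1)})$ | $\tilde\Theta(\varepsilon^{-(d-1)})$ |
| Every coupled, unilaterally connected polytope, Nash equilibrium | $\Theta(\varepsilon^{-(d-1)})$ | $\tilde\Theta(\varepsilon^{-(d-1)})$ |

The last two rows are proved here. They concern first-order equilibria and require $d\ge3$. In the strongly concave column, the condition number must exceed a threshold that depends on the constraints. Remark 1 shows that neither this threshold nor unilateral connectedness can simply be dropped.

The upper bounds are deterministic. The lower bounds hold for randomized algorithms, even with access to derivatives of all orders. The exponent depends neither on the number of constraints nor on the dimension of $y$. Hence, already for the sets (4), no method has a guarantee $\mathcal O(\varepsilon^{-k})$ with $k$ independent of $d$, however its constant depends on the dimension.

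The main difficulty is that one constraint frees only one coordinate of the equilibrium conditions. The other $d-1$ coordinates remain partial derivatives of a single function. We encode an arbitrary discrete Brouwer problem in this restricted form, with no extra dimension and only a constant loss in accuracy. We then place the encoding inside an arbitrary coupled set without creating other equilibria.

### 1.3. Related Works

Tsaknakis, Hong and Zhang [25] developed duality theory for linearly coupled minimax problems and distinguished them from generalized Nash games. Algorithms for the leader-follower problem include [7, 14, 18, 26, 27]. For optimal rates without coupling, see [17, 19].

The closest hardness results are those of Daskalakis, Skoulakis and Zampetakis [8] and of Bernasconi, Castiglioni, Celli and Farina [2]. The former prove PPAD-hardness and an exponential oracle lower bound. The latter prove PPAD-hardness for payoffs that are quadratic in $x$ and linear in $y$. Both use the constraint $\|x-y\|_\infty\le\Delta$, so the number of constraints and the dimension of $y$ grow with the instance. Our coupling term is a scalar, bounded version of the term $(x-y)^\top F(x)$ in [2]. Hardness under product constraints [1, 3, 15] concerns payoffs that need not be concave in $y$.

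Embedding a path in a vector field goes back to Hirsch, Papadimitriou and Vavasis [12]. Chen and Deng [5] determined the deterministic complexity of Brouwer's problem, and our algorithm uses their bisection principle. Our lower bound starts from the randomized bound of Chen and Teng [6] and uses the standard path-following form of Sperner's lemma [16, 20]. Describing a curve as the critical set of a one-parameter family of functions is a classical idea of differential topology [4].

### 1.4. Organization

Section 2 defines the solution concepts, gives the algorithm, and states the bounds in the strongly concave and concave settings. Section 3 concludes. The longer proofs are in the Appendix.

### 1.5. Notations

We write $w=(x,y)$ and $F=(\nabla_xf,-\nabla_yf)$. Norms are Euclidean unless marked, and $e_i$ is a coordinate vector. For a closed convex set $Z$, the projection, normal cone and relative interior are $\Pi_Z$, $\mathcal N_Z$ and $\operatorname{ri}Z$.

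The diameter of $C$ is $D$. Its projections are $X_C$ and $Y_C$, so $d=\dim X_C$. Its slices are $X(y)=\{x:(x,y)\in C\}$ and $Y(x)=\{y:(x,y)\in C\}$.

The class $\mathcal F(L,\mu)$ consists of the functions on $\mathcal X\times\mathcal Y$ that have an $L$-Lipschitz gradient and are $\mu$-strongly concave in $y$. Here $0\le\mu\le L$, and $\kappa=L/\mu$. The symbol $\mathcal O_d$ hides constants depending only on $d$.

## 2. Nonconvex-(Strongly) Concave Games with Coupled Linear Constraints

### 2.1. Equilibria and the Oracle Model

As in [8, 26], we measure accuracy by projected gradient steps.

**Definition 1.** A point $w\in\mathcal X\times\mathcal Y$ is an *$\varepsilon$-variational equilibrium* if
$$L\,\|w-\Pi_C(w-F(w)/L)\|\le\varepsilon.$$
A point $w\in C$ is an *$\varepsilon$-Nash equilibrium* if
$$L\,\big\|\big(x-\Pi_{X(y)}(x-\nabla_xf/L),\ \ y-\Pi_{Y(x)}(y+\nabla_yf/L)\big)\big\|\le\varepsilon.$$
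We call the left-hand sides *residuals*.

**Definition 2.** The set $C$ is *unilaterally connected* if any two of its points are joined by a finite sequence of points of $C$ in which each step changes only $x$ or only $y$.

An algorithm knows the constraints and $L,\mu,\varepsilon$. One oracle call returns $f$ and $\nabla f$ at a point of $\mathcal X\times\mathcal Y$, and all other computation is free. A randomized algorithm must succeed with probability at least $2/3$ on every payoff.

For $w\in C$, let $\mathcal R(w)=\operatorname{dist}(0,F(w)+\mathcal N_C(w))$.

**Lemma 1.** *If $\mathcal R(w)\le\varepsilon$, then $w$ is both an $\varepsilon$-variational and an $\varepsilon$-Nash equilibrium. If $w$ is an $\varepsilon$-variational equilibrium, then $w^+=\Pi_C(w-F(w)/L)$ satisfies $\mathcal R(w^+)\le2\varepsilon$.*

*Proof.* If $\nu\in\mathcal N_C(w)$, then $w=\Pi_C(w+\nu/L)$, and the two components of $\nu$ are normal to the two slices. The first claim follows because projections are nonexpansive. The second follows from $L(w-w^+)-F(w)\in\mathcal N_C(w^+)$ and the Lipschitz continuity of $F$. ∎

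These measures ignore gradient components orthogonal to the affine hulls of $X_C$ and $Y_C$. A payoff on the product of these hulls extends to the whole space by ignoring the orthogonal part of $x$ and subtracting $\frac\mu2\|y^\perp\|^2$, where $y^\perp$ is the orthogonal part of $y$. We therefore assume that $X_C\subset\mathbb R^d$ and $Y_C\subset\mathbb R^m$ have nonempty interiors.

### 2.2. A Proximal Bisection Algorithm

We use Kuhn's triangulation of the grid $\{0,\dots,N\}^d$. The vertices of each simplex lie in one unit cube and form a chain in the coordinatewise order.

A coloring of the grid by $1,\dots,d+1$ is *admissible* if, for each $i$, colors are at most $i$ on the face $u_i=0$ and differ from $i$ on the face $u_i=N$. A $d$-simplex is *complete* if it has all the colors. A *door* is a $(d-1)$-simplex with colors $1,\dots,d$.

**Lemma 2** (Kuhn [16]). *In any grid box, the number of complete simplices has the parity of the number of doors on the boundary. For an admissible coloring, this number is odd for the whole cube, and all its boundary doors lie on the face $u_d=0$.*

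Let $\mu>0$. For $u\in\mathbb R^d$, put
$$F_u(w)=F(w)+(2L(x-u),0),\qquad\Psi_u(w)=\Pi_C\Big(w-\frac{F_u(w)}{9\kappa L}\Big).$$

**Lemma 3.** *The map $\Psi_u$ is a contraction of $C$ with factor $(1-1/(9\kappa^2))^{1/2}$. Its fixed point $w(u)=(x(u),y(u))$ satisfies*
$$\|x(u)-x(u')\|\le2\|u-u'\|,\qquad\|w(u)-w(u')\|\le3\sqrt\kappa\,\|u-u'\|.$$

If $x(u)=u$, then $w(u)$ is an exact equilibrium. So it suffices to search in $d$ dimensions.

**Algorithm 1 (Proximal bisection).**

- **Step 1.** Set $h=\varepsilon/(16dL)$. Take a cube containing $X_C$ in its interior, with a grid of mesh $h$ and $N=\mathcal O(D/h)$ cells per side, where $N$ is a power of two.
- **Step 2.** To color a grid point $u$, compute and store $(\tilde x,\tilde y)\in C$ within distance $h$ of $w(u)$. Its color is the least $i$ with $\tilde x_i>u_i$, or $d+1$ if there is none. Color the boundary of the cube.
- **Step 3.** Halve a longest side of the current box and color the cut. Keep the half with an odd number of boundary doors. Repeat until one cell remains.
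- **Step 4.** Let $u$ be the vertex of color $d+1$ of a complete simplex in this cell. Compute $w\in C$ within $\varepsilon/(60\kappa L)$ of $w(u)$, and return $\Psi_u(w)$.

### 2.3. Nonconvex-Strongly Concave Setting

**Theorem 1.** *Let $d\ge2$, $\mu>0$ and $0<\varepsilon\le LD$. For every $f\in\mathcal F(L,\mu)$, Algorithm 1 returns a point with $\mathcal R\le\varepsilon$. It can be implemented with*
$$\mathcal O_d\big(\kappa^2\log(2\kappa)\,(LD/\varepsilon)^{d-1}\big)$$
*oracle calls.*

We now prove that this exponent is optimal on every coupled set with $d\ge3$. Call $g:\{1,\dots,N\}^d\to\{0,\pm e_1,\dots,\pm e_d\}$ a *discrete Brouwer function* if $u+g(u)$ always lies in the grid and $\|g(u)-g(u')\|_\infty\le1$ whenever $\|u-u'\|_\infty\le1$. Every such function has a zero.

**Fact** (Chen and Teng [6]). *For fixed $d$, a randomized algorithm that finds a zero of every discrete Brouwer function with probability at least $2/3$ needs $\Omega(N^{d-1})$ evaluations in the worst case.*

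We first turn $g$ into a graph. An *end* is a vertex with exactly one incident edge.

**Lemma 4.** *Each discrete Brouwer function $g$ defines a directed graph $\mathcal G$ on $\mathbb Z^d$ with the following properties.*

1. *All in-degrees and out-degrees are at most one. Edges join distinct points at $\ell_\infty$-distance at most two.*
2. *The graph contains the edges $(j+1)e_d\to je_d$ for all $j\ge0$. The endpoints of all other edges have norm $\mathcal O_d(N)$.*
3. *The edges at any vertex are determined by $\mathcal O_d(1)$ values of $g$. From any end, $\mathcal O_d(1)$ evaluations give a zero of $g$.*

Write $x=(\xi,t)$ with $\xi\in\mathbb R^{d-1}$, and call the $t$-direction *vertical*. The next lemma realizes each possible edge as a curve on which $d-1$ partial derivatives of one function vanish.

**Lemma 5.** *Let $d\ge3$. For each $\delta\in\mathbb Z^d$ with $0<\|\delta\|_\infty\le2$, there are a smooth embedded arc $\Gamma_\delta$ from $0$ to $\delta$ and a smooth function $W_\delta$ on a neighborhood of it with the following properties.*

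1. *Near each endpoint $p$, the arc runs vertically downward and $W_\delta=\|\xi-\xi(p)\|^2$. The arc $\Gamma_{-e_d}$ is straight, and $W_{-e_d}=\|\xi\|^2$.*
2. *If $p,p'\in\mathbb Z^d$, $p\ne p'$ and $p+\delta\ne p'+\delta'$, then $p+\Gamma_\delta$ and $p'+\Gamma_{\delta'}$ meet only at common endpoints.*
3. *The gradient $\nabla_\xi W_\delta$ vanishes exactly on the arc and its vertical prolongations.*

Extending these functions to all of $\mathbb R^d$ creates many more zeros of the $\xi$-gradient. We do not need to control them. They are separated from the arcs, so a second function $\psi$ can take one sign on the arcs and the opposite sign on all the other zeros.

**Lemma 6.** *Let $d\ge3$. There are constants $K\ge2$ and $\theta,K'>0$, depending only on $d$, for which the following holds with $R=K'N$. Each $g$ defines smooth functions $V,\psi$ on $\mathbb R^d$ such that $\nabla V,\nabla^2V,\psi,\nabla\psi,\nabla^2\psi$ are $\mathcal O_d(1)$. Near any point, $V$ and $\psi$ are determined by $\mathcal O_d(1)$ values of $g$.*

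*Moreover, let $x$ be at distance at least one from every end of $\mathcal G$. Let $\omega\ge0$, with $\omega=0$ if $\|x\|\le R$. Then $v=\nabla V(x)+\omega x$ satisfies one of the following:*

- **(a)** $\|v_\xi\|\ge\theta$;
- **(b)** $\psi(x)=1$ *and* $v_t\ge1$;
- **(c)** $\psi(x)=-K$, $v_t\le K-1$, *and either* $\|x\|\le R$ *or* $t<0$.

Next we find a place in $C$ where the coupling acts.

**Lemma 7.** *Let $C$ be coupled. After a translation of $w$ and an orthogonal change of the coordinates $x$, there are an open ball $\mathcal B$ centered at $0\in C$, a vector $b$ and a matrix $M$ with $M^\top b=e_d$, such that one of the following holds.*

- **(E)** *In $\mathcal B$, the set $C$ coincides with $H=\{(x,Mx+y_0):x\in\mathbb R^d,\ y_0\in Y_0\}$, where the subspace $Y_0$ is orthogonal to $b$ and to the range of $M$.*
- **(I)** *In $\mathcal B$, the set $C$ coincides with $\{\ell\ge0\}$, where $\ell(w)=t-\langle b,y\rangle$.*

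*If $C$ is unilaterally connected, case (I) holds.*

The following base game has all its equilibria near this place.

**Lemma 8.** *Consider either variational equilibria on a coupled set, or Nash equilibria on a coupled, unilaterally connected polytope. There are $r,\mu_0>0$, smooth maps $\Phi$ and $S$, and an open set $\mathcal U\subset\frac12\mathcal B$ containing all exact equilibria of*
$$f_0(x,y)=\Phi(x)-\frac{\mu_0}2\|y-S(x)\|^2.$$
*For $(x,y)\in\mathcal U$, they have the following properties.*

1. *We have $\nabla\Phi(x)=\omega(x)x$ with $\omega(x)\ge0$, and $\omega(x)=0$ if $\|x\|\le r$.*
2. *We have $S(x)=Mx-\vartheta(x)b/\|b\|^2$, where $\vartheta\ge0$ is a fixed function with Lipschitz gradient on $\mathbb R^d$. If $\|x\|\le r$ or $t<0$, then $\vartheta(x)=0$. In case (E), $\vartheta\equiv0$.*

Put $h=r/R$ and $\eta(w)=\langle b,S(x)-y\rangle$. The hard payoff is
$$f(x,y)=f_0(x,y)+\sigma h^2\Big[V(x/h)+\psi(x/h)\sin\big(\eta(w)/h\big)\Big].\tag{5}$$

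**Lemma 9.** *Let $d\ge3$, and take either setting of Lemma 8. There are $L_0,\sigma>0$, depending only on the constraints, such that the following holds for all large $N$ and all $g$. The payoff (5) lies in $\mathcal F(L_0,\mu_0/2)$. Suppose that $\mathcal R(w)\le\sigma^2h$ in the variational setting, or that $w$ is a $\sigma^2h$-Nash equilibrium in the Nash setting. Then $x/h$ is within distance one of an end of $\mathcal G$.*

**Theorem 2.** *Let the set $C$ in (1) be coupled, with $d\ge3$. There are $\kappa_0,\varepsilon_0,\theta_0>0$, depending only on $\mathcal X,\mathcal Y$ and $C$, with the following property. If $0\le\mu\le L/\kappa_0$ and $0<\varepsilon\le\varepsilon_0L$, then every randomized algorithm for $\varepsilon$-variational equilibria on $\mathcal F(L,\mu)$ needs at least*
$$\theta_0\,(L/\varepsilon)^{d-1}$$
*oracle calls in the worst case. If $C$ is also a unilaterally connected polytope, the same holds for $\varepsilon$-Nash equilibria. The hard payoffs are infinitely differentiable, and both bounds remain valid if the oracle returns all their derivatives.*

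For the smooth case of the model in [26], Theorems 1 and 2 give the following.

**Corollary 1.** *Let $\mathcal X\subset\mathbb R^n$ have nonempty interior, with $n\ge3$. Suppose that $A\ne0$ and that every $x\in\mathcal X$ admits $y\in\mathcal Y$ with $Ax+By=c$. For fixed $L$ and fixed finite $\kappa\ge\kappa_0$, finding an $\varepsilon$-variational equilibrium under these equalities has oracle complexity $\Theta(\varepsilon^{-(n-1)})$.*

*Proof.* Here $X_C=\mathcal X$. If $C$ were a product, $Ax$ would be constant on $\mathcal X$, which would force $A=0$. ∎

Thus the change of sign from (2) to (3) changes the complexity from $\mathcal O(\varepsilon^{-2})$ to $\Theta(\varepsilon^{-(n-1)})$.

**Remark 1.** Some threshold on $\kappa$ is necessary. If $C\subset\{y=\alpha x\}$, then
$$\langle F(w)-F(w'),w-w'\rangle\ge(\mu\alpha^2-L)\|x-x'\|^2\quad\text{on }C.$$
For $\kappa<\alpha^2$ the problem is strongly monotone, and projected gradient steps converge linearly.

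The Nash bound also needs an assumption such as unilateral connectedness. If all shared constraints are equalities, no unilateral move changes $Ax$ or $By$. Fixing both vectors gives a product game whose equilibria are Nash equilibria of the original game.

### 2.4. Nonconvex-Concave Setting

The lower bound of Theorem 2 includes $\mu=0$. For the upper bound, we regularize the payoff and compute $w(u)$ by cutting planes.

**Theorem 3.** *Let $d\ge2$ and $0<\varepsilon\le LD$. For every $f\in\mathcal F(L,0)$, a point with $\mathcal R\le\varepsilon$ can be found deterministically with*
$$\mathcal O_d\big((d+m)\,(LD/\varepsilon)^{d-1}\log(2LD/\varepsilon)\big)$$
*oracle calls. Hence both lower bounds of Theorem 2 are tight up to one logarithm when $\mu=0$.*

## 3. Conclusions

For $d\ge3$ and sufficiently large condition number, every linear coupling that destroys the product structure gives variational equilibria the complexity exponent of Brouwer's problem in dimension $d$. The same holds for generalized Nash equilibria on unilaterally connected polytopes. The guarantees of PDAPG and related methods therefore depend essentially on the leader-follower form of their KKT system.

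We have not determined how the constants depend on $d$ and on the constraints. It also remains to remove the logarithm in Theorem 3, and to classify the Nash problem on feasible sets that are not unilaterally connected polytopes.

## 4. Appendix

### 4.1. The Proofs of Lemmas in Section 2.2

**The proof of Lemma 2.** A complete simplex has one door, and any other $d$-simplex has zero or two. Interior doors belong to two simplices, which gives the parity statement.

For an admissible coloring, the face $u_i=N$ misses color $i$, and the face $u_i=0$ misses color $d$ when $i<d$. The face $u_d=0$ carries an admissible coloring in dimension $d-1$, whose complete simplices are the doors. Induction from the case $d=1$ finishes the proof. ∎

**The proof of Lemma 3.** The function $f+L\|x-u\|^2$ is $L$-strongly convex in $x$ and $\mu$-strongly concave in $y$. Hence
$$\langle F_u(w)-F_u(w'),w-w'\rangle\ge L\|x-x'\|^2+\mu\|y-y'\|^2.$$
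Since $F_u$ is $3L$-Lipschitz, expanding the square gives the contraction factor.

The fixed point solves the variational inequality for $F_u$ on $C$. Add the inequalities for $u$ and $u'$, and write $\Delta$ for differences. This gives
$$L\|\Delta x\|^2+\mu\|\Delta y\|^2\le2L\langle\Delta u,\Delta x\rangle.$$
Thus $\|\Delta x\|\le2\|\Delta u\|$ and $\|\Delta y\|^2\le\kappa\|\Delta u\|^2$. ∎

### 4.2. The Proofs of Lemmas and Theorems in Section 2.3

**The proof of Theorem 1.** Each $\tilde x$ lies in the interior of the cube, so the coloring is admissible. By Lemma 2, the last cell contains a complete simplex.

Its vertex $u$ of color $d+1$ satisfies $x_i(u)-u_i\le h$ for every $i$. Its vertex $u'$ of color $i$ satisfies $x_i(u')-u'_i>-h$. The map $u\mapsto x(u)-u$ is $3$-Lipschitz, so $|x_i(u)-u_i|\le4\sqrt d\,h$. Therefore $2L\|x(u)-u\|\le\varepsilon/2$.

Let $\delta=\varepsilon/(60\kappa L)$ and let $w^+=\Psi_u(w)$ be the output. Both $w$ and $w^+$ are within $\delta$ of $w(u)$, and $9\kappa L(w-w^+)-F_u(w)\in\mathcal N_C(w^+)$. It follows that
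$$\mathcal R(w^+)\le(9\kappa L+3L)\,2\delta+2L\delta+\varepsilon/2\le\varepsilon.$$

Every $d$ cuts halve all sides of the box, so $\mathcal O_d(N^{d-1})$ points are colored. The boundary grid is connected, and each cut is a connected grid that meets points already colored. We can therefore color every point after the first next to an earlier one.

By Lemma 3, the stored approximation at that neighbor is within $(1+3\sqrt\kappa)h$ of $w(u)$. Hence $\mathcal O(\kappa^2\log(2\kappa))$ iterations of $\Psi_u$ suffice for each point, and also for Step 4. The first point costs $\mathcal O(\kappa^2\log(D/h))$ calls, which is within the stated bound. ∎

**The proof of Lemma 4.** Color $\{0,\dots,N+1\}^d$ as follows. An inner point has color $i$ if $g=e_i$ there, and color $d+1$ otherwise. A boundary point has the least color $i$ with $u_i=0$, and color $d+1$ if there is none. This coloring is admissible.

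*Every complete simplex contains a zero.* Let $u$ be its vertex of color $d+1$, and let $u^j$ be its vertex of color $j\le d$. If $u_j=N+1$, then $u^j_j\ge N$. So $u^j$ is an inner point from which the step $g(u^j)=e_j$ leaves the domain of $g$, which is impossible. Hence $u$ is inner. If $g(u)=-e_j$, then $u_j\ge2$. So $u^j$ is inner and $g(u^j)=e_j$, which violates the condition on neighbors. Thus $g(u)=0$.

*There is exactly one boundary door.* It lies on $u_d=0$. Its vertex of color $d$ has $u_1,\dots,u_{d-1}\ge1$, and its vertex of color $i$ has $u_i=0$. So it lies in $\{0,1\}^{d-1}\times\{0\}$. Colors are nondecreasing along chains there, so its vertices must be $0,e_1,e_1+e_2,\dots,e_1+\dots+e_{d-1}$. These points do form a door.

*The graph.* Order the vertices of each door by color. A point lies on the positive side of the door if appending it to this list gives a positively oriented simplex. Direct each door from its negative side to its positive side. If a simplex has two doors, they arise by deleting either of two equally colored vertices. Exchanging these vertices reverses the orientation, so one door enters the simplex and the other leaves it.

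Represent each $d$-simplex by the sum of its vertices, and each interior door by an edge. Distinct simplices have distinct sums, and adjacent sums differ by at most two in each coordinate. The simplex on the boundary door has a sum $p$ with $p_d=1$, the least possible value. So we can replace that door by the unused ray $p,p-e_d,p-2e_d,\dots$, directed in the same way.

Finally, translate $p$ to $0$, reflect the last coordinate, and reverse all edges if necessary. The ends are exactly the complete simplices, and the edges at a simplex depend only on its $d+1$ colors. ∎

**The proof of Lemma 5.** Write $\xi=(z,s)$ with $s\in\mathbb R$.

*The arcs.* Put a ball of radius $1/4$ around each lattice point. For each $\delta$, choose an initial piece that starts vertically at the center and descends strictly to the lower hemisphere. Likewise choose a final piece that descends strictly from the upper hemisphere and ends vertically at the center. Let these pieces cross the sphere transversally, at different points for different $\delta$.

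Join the initial piece at $0$ to the final piece at $\delta$ by a smooth path outside all the balls. For $\delta=-e_d$, take the whole arc to be straight.

Since $d\ge3$, general position [11, Chapter 3] lets us perturb the other joining paths so that all joining paths are embedded and pairwise disjoint in $\mathbb R^d/\mathbb Z^d$. By jet transversality, we may also assume that $(s',t')$ never vanishes along an arc and that $t'$ has finitely many zeros.

Inside a ball, initial pieces lie below the center and final pieces lie above it. Two initial pieces in one ball have the same tail, and two final pieces have the same head. This proves property 2.

*The functions.* Write an arc, slightly prolonged, as $(\zeta(\tau),\gamma(\tau))$, where $\gamma$ is its projection to the $(s,t)$-plane. Let $\mathbf n(\tau)$ be the unit tangent of $\gamma$ rotated counterclockwise by a right angle. The map
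$$(\tau,\nu,\bar z)\mapsto\big(\zeta(\tau)+\bar z,\ \gamma(\tau)+\nu\,\mathbf n(\tau)\big)$$
is a local diffeomorphism along $\nu=0$, $\bar z=0$, and is injective there. It therefore gives coordinates on a thin neighborhood of the arc. Near an endpoint $p$ we have $\nu=s-s(p)$.

On the $(\tau,\nu)$-strip, $(s,t)$ are local coordinates. Near each point, the equation $\partial_sU=2\nu$ has a smooth solution, obtained by integrating in $s$. Split the parameter interval into finitely many pieces, each with a solution on a neighborhood. Choose the splitting points where $t'\ne0$, and use $(s-s(p))^2$ on the first and last pieces.

Near a splitting point, $t$ is strictly monotone along the arc. On a thin enough strip we can thus pass from one solution $U_1$ to the next solution $U_2$ by $\chi(t)U_1+(1-\chi(t))U_2$, where the cutoff $\chi$ depends only on $t$. This preserves the equation and gives one solution $U$ on the whole strip.

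Set $W_\delta=U+\|\bar z\|^2$. Then $\nabla_zW_\delta=2\bar z$, and $\partial_sW_\delta=2\nu$ wherever $\bar z=0$. Properties 1 and 3 follow. For the straight arc, take $\|\xi\|^2$ throughout. ∎

**The proof of Lemma 6.** Let $\Gamma$ be the union of the arcs $p+\Gamma_{p'-p}$ over all edges $p\to p'$ of $\mathcal G$, and let $\rho(x)=\operatorname{dist}(x,\Gamma)$. Distinct edges have distinct tails and distinct heads. So two arcs meet only where one continues the other vertically, and their functions agree near such a point.

Up to translation, only finitely many configurations of arcs occur in a ball of given radius. By compactness, there are $\rho_0\in(0,1/10)$ and $\theta_1>0$, depending only on $d$, with two properties. First, the functions of Lemma 5 combine into one smooth function $W$ on $\{\rho\le7\rho_0\}$, with $C^2$ norm $\mathcal O_d(1)$. Second, at distance at least one from all ends,
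$$\|\nabla_\xi W\|\ge2\theta_1\quad\text{whenever }\rho_0\le\rho\le3\rho_0.\tag{6}$$

Let $\beta_j$ be the convolution of the indicator of $\{\rho\le j\rho_0\}$ with a fixed radially nonincreasing mollifier of radius $\rho_0$. Then $\beta_j=1$ for $\rho\le(j-1)\rho_0$ and $\beta_j=0$ for $\rho\ge(j+1)\rho_0$. Choose $K$, depending only on $d$, with $|\partial_t(\beta_5(W-1))|\le K/2-1$. Define
$$V=\beta_5(W-1)+\theta_1\sqrt{1+\|\xi\|^2}+\frac K2t,\qquad\psi=\beta_2-K(1-\beta_2).$$
The derivative bounds follow, and Lemma 4 gives the locality statement. Moreover, $1\le\partial_tV\le K-1$ everywhere. Put $\theta=\theta_1\rho_0/2$.

Suppose that $\|x\|\le R$, so $v=\nabla V$. If $\rho\le\rho_0$, then (b) holds. If $\rho\ge3\rho_0$, then (c) holds. Otherwise $\beta_5=1$ near $x$, and (6) gives (a).

Now choose $K'$ so large that $\Gamma$ coincides with the positive $t$-axis outside the ball of radius $R-2$, and let $\|x\|>R$. Near $x$, either $\beta_5=0$, or $W=\|\xi\|^2$ and $\beta_5$ is a nonincreasing function of $\|\xi\|$ supported in $\|\xi\|<1$. Here we use that convolutions of radially nonincreasing functions are radially nonincreasing.

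In both cases $\beta_5(W-1)$ is a nondecreasing function of $\|\xi\|$. Every contribution to $v_\xi$ is thus a nonnegative multiple of $\xi$, and
$$\|v_\xi\|\ge\theta_1\|\xi\|/\sqrt{1+\|\xi\|^2}.$$
This gives (a) if $\|\xi\|\ge\rho_0$. If $\|\xi\|<\rho_0$, then (b) holds when $t>0$ and (c) holds when $t<0$. ∎

**The proof of Lemma 7.** Let $H$ be the direction space of the affine hull of $C$. It projects onto both $\mathbb R^d$ and $\mathbb R^m$.

Suppose that $H$ is a proper subspace, and move a point of $\operatorname{ri}C$ to the origin. The subspace $Y_0=\{y:(0,y)\in H\}$ is proper. We can write $H=\{(x,Mx+y_0)\}$, where $M$ maps $\mathbb R^d$ onto $Y_0^\perp$. Choose $b\in Y_0^\perp$ with $\|M^\top b\|=1$, and take $M^\top b$ as $e_d$. This is case (E).

Otherwise $C$ has nonempty interior. Write $C=(X_C\times Y_C)\cap P$, where $P=\{Ax+By\le c\}$. Since $C$ is coupled, the interior of $X_C\times Y_C$ contains points inside and outside $P$. It therefore meets the boundary of $P$, and hence the relative interior of a facet. Move such a point to the origin.

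The normal of this facet has nonzero $x$- and $y$-components, because otherwise it would support $Y_C$ or $X_C$ at an interior point. So the facet inequality can be written as $t-\langle b,y\rangle\ge0$ with $b\ne0$. Taking $M=be_d^\top/\|b\|^2$ gives case (I).

If $C$ is unilaterally connected, then $H$ is spanned by vectors of the forms $(x,0)$ and $(0,y)$. So $H$ is the whole space. ∎

**The proof of Lemma 8.** For $r>0$, let $P_r\ge0$ be a smooth radial function with $P_r(0)=0$ and $\nabla P_r(x)=\omega_r(\|x\|)x$. Here $\omega_r$ takes values in $[0,1]$, vanishes exactly on $[0,r]$, and equals one on $[2r,\infty)$.

*Variational equilibria.* Take $\Phi=P_r$, $S=Mx$ and $\mu_0\|M\|^2<1$. Since $0\in C$, an exact equilibrium of $f_0$ satisfies
$$0\ge\langle F(w),w\rangle=\omega_r(\|x\|)\|x\|^2+\mu_0(\|y\|^2-\|Mx\|^2).$$
Hence $\|x\|<2r$ and $\|y\|\le\|Mx\|$. For small $r$, we can take $\mathcal U=\frac12\mathcal B$.

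*Nash equilibria.* We are in case (I). Write $X_C=\{x:\langle a_i,x\rangle\le1,\ i=1,\dots,J\}$. By Hoffman's bound [13], the slices of the polytope $C$ vary continuously in the Hausdorff metric.

Let $\bar S(x)$ be the Steiner point of $Y(x)$. It is continuous in $x$ and lies in $\operatorname{ri}Y(x)$ [23, §1.7]. We also use the following fact [21, Theorem 6.8]. A point $(x,y)$ is relatively interior to a convex set if and only if $x$ is relatively interior to its projection and $y$ to the fiber over $x$.

**Step 1: leaving the boundary.** Let $\bar x$ be a boundary point of $X_C$. We claim that there are $j$ and $x'\in X(\bar S(\bar x))$ with
$$\langle a_j,\bar x\rangle=1>\langle a_j,x'\rangle.\tag{7}$$
Let $G$ be the smallest face of $X_C$ containing $\bar x$, and let $\tilde G=\{w\in C:x\in G\}$. Then $(\bar x,\bar S(\bar x))\in\operatorname{ri}\tilde G$.

Some unilateral move leaves $\tilde G$, and it must change $x$. Say it goes from $(x_1,y_1)\in\tilde G$ to $(x_2,y_1)\in C$, with $x_2\notin G$. Write
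$$(\bar x,\bar S(\bar x))=\alpha(x_1,y_1)+(1-\alpha)(x_3,y_3),\qquad0<\alpha<1,\quad(x_3,y_3)\in\tilde G.$$
Then $x'=\alpha x_2+(1-\alpha)x_3$ lies in $X(\bar S(\bar x))\setminus G$, which proves (7).

**Step 2: the function $\Phi$.** Take $r$ small, and put $\vartheta=P_{2r}$ and $S_0=Mx-\vartheta b/\|b\|^2$. We require that $\|x\|\le4r$ imply $(x,S_0(x))\in\frac12\mathcal B$ and $\langle a_i,x\rangle<1/2$ for all $i$.

Choose smooth functions $\pi_k$ on $\mathbb R$ that vanish on $(-\infty,1/2]$ and satisfy $0\le\pi_k'(u)\le(1-u+1/k)^{-1}$ for $u\le1$, with equality in the upper bound on $[3/4,1]$. Let $\Phi_k=P_r+\sum_i\pi_k(\langle a_i,\cdot\rangle)$. For $x,x'\in X_C$ and any $j$,
$$\langle\nabla\Phi_k(x),x'-x\rangle\le D^2+J-\pi_k'(\langle a_j,x\rangle)\,(1-\langle a_j,x'\rangle).\tag{8}$$

For large $k$, no boundary point $x$ of $X_C$ is stationary for $\Phi_k$ on $X(\bar S(x))$. Otherwise, such points $x_k$ converge along a subsequence to a boundary point $\bar x$. Take $j$ and $x'$ from (7), and choose $x_k'\in X(\bar S(x_k))$ converging to $x'$. At $(x_k,x_k')$, the right-hand side of (8) tends to $-\infty$, which contradicts stationarity.

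Fix such a $k$ and let $\Phi=\Phi_k$. Then $\Phi=P_r$ for $\|x\|\le4r$, and $\langle\nabla\Phi(x),x\rangle>0$ for $x\in X_C$ with $\|x\|>r$.

**Step 3: the map $S$.** Let $\chi$ be a smooth cutoff equal to one for $\|x\|\le3r$ and to zero for $\|x\|\ge4r$. Put $\hat S=\chi S_0+(1-\chi)\bar S$. Then $(x,\hat S(x))\in C$ for all $x\in X_C$. This point is interior to $C$ when $x$ is interior to $X_C$ and $\|x\|>2r$. By Step 2, $x$ can therefore be stationary for $\Phi$ on $X(\hat S(x))$ only if $\|x\|\le2r$.

Replace $\bar S$ by polynomial approximations in the definition of $\hat S$. This gives smooth maps $S_k\to\hat S$, uniformly on $X_C$. Choose $\mu_k>0$ with $\mu_k\sup_{X_C}\|S_k'\|\to0$, where $S_k'$ is the Jacobian.

An exact Nash equilibrium of $\Phi-\frac{\mu_k}2\|y-S_k\|^2$ has $y=\Pi_{Y(x)}S_k(x)$. By continuity of the slices, every limit of such equilibria has the form $(x,\hat S(x))$, with $x$ stationary for $\Phi$ on $X(\hat S(x))$. So for large $k$, all equilibria have $\|x\|<3r$. Fix such a $k$, and set $S=S_k$ and $\mu_0=\mu_k$.

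At an equilibrium we now have $y=S_0(x)=\hat S(x)$ and $\nabla_xf_0=\nabla\Phi$. Hence $\|x\|\le2r$, and $\nabla\Phi(x)$ is a nonnegative multiple of $e_d$. Thus $\|x\|\le r$ or $t>0$. The set
$$\mathcal U=\big\{w\in\tfrac12\mathcal B:\ \|x\|<2r,\ \text{ or }\ \|x\|<3r\text{ and }t>0\big\}$$
has all the required properties. ∎

**The proof of Lemma 9.** Constants in $\mathcal O(\cdot)$ depend on the constraints and the base game, but not on $\sigma$, $h$ or $g$. We first choose $\sigma\le1$ small and then take $N$ large, so that $h\le\sigma$. Put $\varepsilon=\sigma^2h$.

On the compact query domain, $f-f_0$ has gradient $\mathcal O(\sigma h)$ and Hessian $\mathcal O(\sigma)$. Thus $f\in\mathcal F(L_0,\mu_0/2)$ for small $\sigma$, with $L_0$ independent of $\sigma$.

The residual of $f_0$ is continuous on $C$; in the Nash setting, this uses continuity of the slices. It is therefore bounded away from zero on the compact set $C\setminus\mathcal U$. Passing from $f_0$ to $f$ changes it by $\mathcal O(\sigma h)$. Hence $w\in\mathcal U$ for large $N$.

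Suppose that $x/h$ is at distance at least one from all ends. Since $hR=r$, Lemma 6 applies at $x/h$ to
$$v=\nabla V(x/h)+\frac{\omega(x)}\sigma\cdot\frac xh.$$
With $\psi$ and $\nabla\psi$ evaluated at $x/h$, differentiation gives
$$\nabla_yf=\mu_0(S(x)-y)-\sigma h\,\psi\cos(\eta/h)\,b,\tag{9}$$
$$\nabla_xf=\sigma h\,v+\sigma h\sin(\eta/h)\nabla\psi-S'(x)^\top\nabla_yf.\tag{10}$$

*Case (E).* This case occurs only in the variational setting. We have $S(x)-y\in Y_0$, so $\eta=0$ and $M^\top\nabla_yf=-\sigma h\psi e_d$. Also $\mathcal N_C(w)=H^\perp$. Testing $F(w)$ against the directions $(u,Mu)$ gives
$$\sigma h\,(v+2\psi e_d)=\nabla_xf-M^\top\nabla_yf=\mathcal O(\varepsilon).$$
Each of (a), (b) and (c) implies $\|v+2\psi e_d\|\ge\min\{\theta,1\}$. This is a contradiction for small $\sigma$.

*Case (I).* By Lemma 1, $w$ is an $\varepsilon$-Nash equilibrium in either setting. Each player's projected step moves $w$ by $\mathcal O(\varepsilon)$, so it stays in $\mathcal B$. The optimality conditions of the two projections give $\lambda,\lambda'\ge0$ with
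$$\nabla_yf=\lambda b+\mathcal O(\varepsilon),\qquad\nabla_xf=\lambda'e_d+\mathcal O(\varepsilon),\tag{11}$$
and $\ell(w)=\mathcal O(\varepsilon)$ if either multiplier is positive. Note that $\ell(w)=\vartheta(x)+\eta\ge0$. Taking the inner product of (9) with $b$ yields
$$\mu_0\eta=\|b\|^2\big(\lambda+\sigma h\psi\cos(\eta/h)\big)+\mathcal O(\varepsilon).\tag{12}$$

If $\lambda=0$, then (12) gives $\eta=\mathcal O(\sigma h)$. If $\lambda>0$, then $\eta\le\ell(w)=\mathcal O(\varepsilon)$. Now (12) gives first $\lambda=\mathcal O(\sigma h)$ and then $\eta=\mathcal O(\sigma h)$, so $\vartheta(x)=\mathcal O(\sigma h)$.

A nonnegative function with Lipschitz gradient satisfies $\|\nabla\vartheta\|^2=\mathcal O(\vartheta)$. In both cases we therefore have $\eta/h=\mathcal O(\sigma)$ and $\lambda\nabla\vartheta=\mathcal O(\varepsilon)$. Since $S'(x)^\top b=e_d-\nabla\vartheta$, equations (10)–(12) reduce to
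$$\sigma h\,v=(\lambda+\lambda')e_d+\mathcal O(\sigma^2h),\qquad\mu_0\eta=\|b\|^2(\lambda+\sigma h\psi)+\mathcal O(\sigma^2h).\tag{13}$$

For small $\sigma$, this excludes all three alternatives of Lemma 6.

- Alternative (a) fails because $v_\xi=\mathcal O(\sigma)$.
- Under (b), we get $\ell(w)\ge\eta\ge\|b\|^2\sigma h/(2\mu_0)$. This forces $\lambda=\lambda'=0$. Then $v_t=\mathcal O(\sigma)$, contrary to $v_t\ge1$.
- Under (c), Lemma 8 gives $\vartheta(x)=0$, so $\eta\ge0$. Then $\lambda\ge\sigma h(K-\mathcal O(\sigma))$. Hence $v_t\ge K-\mathcal O(\sigma)$, contrary to $v_t\le K-1$. ∎

**The proof of Theorem 2.** Put $\kappa_0=2L_0/\mu_0$. Let $N$ be the largest integer with
$$2\varepsilon L_0/L\le\sigma^2r/(K'N).$$
If $\varepsilon_0$ is small, then $N=\Theta(L/\varepsilon)$ and Lemma 9 applies.

Given $g$, run the algorithm on the payoff (5) multiplied by $L/L_0$. This payoff lies in $\mathcal F(L,\mu)$. By Lemma 6, each oracle call, including all derivatives, can be answered with $\mathcal O_d(1)$ evaluations of $g$.

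In the variational setting, use one more call to replace the output by the point $w^+$ of Lemma 1. In either setting, Lemma 9 shows that a correct output places $x/h$ within distance one of an end. By Lemma 4, a further $\mathcal O_d(1)$ evaluations find a zero of $g$. The bound of Chen and Teng now gives $\Omega(N^{d-1})$ oracle calls. ∎

### 4.3. The Proof of the Theorem in Section 2.4

**The proof of Theorem 3.** Fix $y_0\in Y_C$ and subtract $\frac\varepsilon{4D}\|y-y_0\|^2$ from $f$. This changes the gradient on $C$ by at most $\varepsilon/2$. The new payoff lies in $\mathcal F(2L,\varepsilon/(2D))$, so its condition number is $\kappa=4LD/\varepsilon$. Run Algorithm 1 on it with accuracy $\varepsilon/2$.

We compute each $w(u)$ by cutting planes, following the idea of [24]. To obtain accuracy $\delta$, it suffices by Lemma 3 to find $w$ with $\|w-\Psi_u(w)\|\le\delta'$, where $\delta'=\delta/(18\kappa^2)$. Nonexpansiveness gives
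$$\langle w-\Psi_u(w),\,w-w(u)\rangle\ge\tfrac12\|w-\Psi_u(w)\|^2.$$
So if $w$ fails the test, the halfspace $\{w':\langle w-\Psi_u(w),w-w'\rangle\ge0\}$ contains the ball of radius $\delta'/2$ around $w(u)$.

Start from $C$, query the centroid of the current set, and cut by this halfspace. By Grünbaum's theorem [10], each cut multiplies the volume in the affine hull of $C$ by at most $1-1/e$. The current set always contains the copy of $C$ shrunk toward $w(u)$ by the factor $\delta'/(2D)$. Hence the test succeeds within $\mathcal O((d+m)\log(2D/\delta'))$ calls.

For every accuracy used in Algorithm 1, this logarithm is $\mathcal O_d(\log(2LD/\varepsilon))$. The algorithm computes $\mathcal O_d((LD/\varepsilon)^{d-1})$ such points, which proves the bound. ∎
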